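# Global Smoothing in Varying-Coefficient Mixed Effects Models: When the Iteration Converges, and to What

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai et al. (2020) estimate the coefficient functions of a varying-coefficient mixed effects model by repeating a generalized least squares kernel step until it converges. We ask whether it does, assuming a bounded number of visits per subject, a positive error variance and the Epanechnikov kernel. The answer depends on how the visit times are sampled. If they are independent and identically distributed, the integral operator formed from the off-diagonal entries of the inverse covariance matrices is negative semidefinite for every continuous covariance function. Under standard regularity conditions the iteration then converges geometrically with probability tending to one, as does the marginal kernel iteration of Wang (2003). With scheduled visits both can diverge. For the first iteration, two visits with correlation above 1/5 suffice. We find the spectral threshold for each iteration and a damping that removes the divergence. Finally, when the covariance is known or estimated from independent data, we derive the limit distribution of the global smoothing estimator. Its variance constant exceeds 0.73, whereas the published value is 0.6.

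**Keywords** Functional varying coefficient models · Within-subject correlation · Global smoothing · Convergence of iterations · Equivalent kernel

## 1 Introduction

In longitudinal and sparse functional data, each subject contributes a few correlated measurements of a curve. A standard description of such data is the varying-coefficient mixed effects model

$$Y_{ij}=x_i^T\alpha(t_{ij})+\eta_i(t_{ij})+\varepsilon_{ij},\qquad j=1,\dots,m_i,\quad i=1,\dots,n.\tag{1}$$

Here $\alpha:[0,1]\to\mathbb R^p$ is unknown, $\eta_i$ is a centered process with covariance function $\Sigma$, and the $\varepsilon_{ij}$ are centered i.i.d. errors with variance $\sigma^2$.

Making a kernel smoother benefit from the correlation is not straightforward. Lin and Carroll (2000) found that conventional kernel estimating equations generally do best by ignoring it. Wang (2003) reduced the variance by an iteration that uses the residuals at a subject's other visits. Lin et al. (2004) related its fixed point to smoothing splines, and Huggins (2006) gave a closed form. Wang et al. (2005) used the method for efficient semiparametric estimation, and Chen et al. (2008) proposed a non-iterative alternative. A second line of work starts from the global partial likelihood of Chen et al. (2010), which blends a local linear fit with the current estimate of the whole curve. Zhou et al. (2018) carried this *global smoothing* to sparse functional data, and Cai et al. (2020) to model (1).

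The theory in Cai et al. (2020) concerns a fixed point, and does not say whether their algorithm reaches it. There is reason for doubt. We shall see that one step multiplies a slowly varying error by $\mathcal I-\frac53(\mathcal I+\mathcal A)$, where $\mathcal A$ is the integral operator in their Theorem 2. The spectrum of $\mathcal I+\mathcal A$ must therefore not exceed $6/5$. For a single covariance matrix $V$, the analogue of $\mathcal I+\mathcal A$ is $\{\operatorname{diag}(V^{-1})\}^{-1}V^{-1}$. Its eigenvalues average to one, so some exceed one unless $V$ is diagonal.

Convergence has been established for other statistical iterations, including backfitting (Opsomer and Ruppert 1997; Mammen et al. 1999; Xia 2009) and parametric longitudinal estimating equations (Jiang et al. 2007). Cornillon et al. (2011) showed that iterated bias correction can fail with the Epanechnikov kernel. We know of no result that guarantees convergence of either longitudinal kernel iteration for an arbitrary covariance function.

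Under the conditions of Appendix A.1, we prove the following.

1. For i.i.d. visit times, $\mathcal I+\mathcal A$ has no spectrum above one, whatever the covariance function.
2. For general visit times, the sample iterations converge or diverge according as the top of this spectrum is below or above a threshold. The threshold is $6/5$ for global smoothing and $2$ for Wang's iteration. The result includes the boundary and allows the covariance to be estimated from the same data.
3. With a known or independently estimated covariance, the global smoothing estimator has an equivalent kernel different from $K$. This corrects the asymptotic variance in Cai et al. (2020).

Section 2 describes the iterations and Section 3 states the results. Section 4 works out examples and Section 5 concludes. All proofs are in the Appendix.

## 2 Methods

### 2.1 The two iterations

Let $V_i=\{\Sigma(t_{ij},t_{ik})\}_{j,k}+\sigma^2I$ and $W_i=V_i^{-1}=(w_{ijk})_{j,k}$. Hats indicate that estimates $\widehat\Sigma$ and $\widehat\sigma^2$ have been substituted. For a target point $t$ and bandwidth $h$, put

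$$u_{ij}=(t_{ij}-t)/h,\qquad K_{ij}=K(u_{ij}),\qquad z_{ij}=(1,u_{ij})^T\otimes x_i.$$

Given the current estimate $\alpha_{[s-1]}$, solve

$$\sum_{i}\sum_{j,k}K_{ij}z_{ij}\widehat w_{ijk}\left\{Y_{ik}-\pi_{ijk}z_{ik}^T\vartheta-(1-\pi_{ijk})x_i^T\alpha_{[s-1]}(t_{ik})\right\}=0\tag{2}$$

for $\vartheta\in\mathbb R^{2p}$. Set $\alpha_{[s]}(t)=E_1\vartheta$, where $E_1=(I_p,0)$. We consider two choices of $\pi_{ijk}$.

- *Global smoothing* (GS) takes $\pi_{ijk}=K_{ik}$. This is equation (10) of Cai et al. (2020), with the slope rescaled by $h$.
- The *marginal kernel* iteration (MK) takes $\pi_{ijk}=1\{j=k\}$. This is the method of Wang (2003), written for model (1).

Each step is an affine map. Its linear part is $\widehat{\mathcal M}g(t)=-E_1\widehat N(t)^{-1}\widehat T(t,g)$, where

$$\widehat N(t)=\frac1{nh}\sum_{i,j,k}K_{ij}\widehat w_{ijk}\pi_{ijk}z_{ij}z_{ik}^T,\qquad
\widehat T(t,g)=\frac1{nh}\sum_{i,j,k}K_{ij}\widehat w_{ijk}(1-\pi_{ijk})z_{ij}x_i^Tg(t_{ik}).$$

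The function $\widehat{\mathcal M}g$ depends on $g$ only at the observation times. Hence the spectral radius $\widehat r$ of $\widehat{\mathcal M}$ is that of the matrix iterated in practice.

### 2.2 The population operator

For a generic subject we drop the index $i$. Define $d$ and $b$ by requiring that, for all bounded $g$,

$$E\sum_jw_{jj}g(t_j)=\int_0^1 d(t)g(t)\,dt,\qquad
E\sum_{j\ne k}w_{jk}g(t_j,t_k)=\int_0^1\!\!\int_0^1 b(s,t)g(s,t)\,ds\,dt.$$

Let

$$\mathcal Ag(t)=\frac1{d(t)}\int_0^1b(t,s)g(s)\,ds,$$

acting componentwise on vectors. Write $\langle\cdot,\cdot\rangle_d$ for the $L^2$ inner product with weight $d$. If the times are i.i.d. with density $f$, then $d=\gamma_1f$ and $b(s,t)=\gamma_2(s,t)f(s)f(t)$ in the notation of Cai et al. (2020), and $\mathcal A$ is their operator.

We call the visits *conditionally i.i.d.* if there is a subject-level random element $Z$, determining $m$, such that $t_1,\dots,t_m$ are i.i.d. given $Z$. This covers i.i.d. sampling and also allows each subject its own visit density.

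## 3 Asymptotic properties

Conditions (C1)–(C6) are listed in Appendix A.1. The operator $\mathcal A$ is compact and self-adjoint for $\langle\cdot,\cdot\rangle_d$. Let $\Lambda$ be the spectrum of $\mathcal I+\mathcal A$, with minimum $\lambda_-$ and maximum $\lambda_+$. Put $\bar\Sigma=\sup_t\Sigma(t,t)$ and $\nu_r=\int u^rK^2(u)\,du$, so that $\nu_0=3/5$ and $\nu_2=3/35$.

**Theorem 1** *Suppose that (C2)–(C4) hold.*

*(a) For every design, $\sigma^2/(\sigma^2+M\bar\Sigma)\le\lambda_-\le1\le\lambda_+\le M$.*

*(b) If the visits are conditionally i.i.d., then $\mathcal A$ is negative semidefinite, so $\lambda_+=1$.*

*(c) Suppose every subject has $m$ i.i.d. visits with a continuous positive density $f$. Let $\theta>0$ be the largest eigenvalue of $\Sigma$ on $L^2(f)$. Then*

$$\lambda_-\ge\frac{\sigma^2}{\sigma^2+\bar\Sigma+(m-1)\theta},\qquad \lim_{m\to\infty}m\lambda_-=\frac{\sigma^2}{\theta}.$$

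To treat both iterations together, set

$$(c,\kappa)=(5/3,\,9/10)\ \text{ for GS},\qquad (c,\kappa)=(1,\,0)\ \text{ for MK},\qquad r_0=\max_{\lambda\in\Lambda}|1-c\lambda|.$$

**Theorem 2** *Under (C1)–(C5), each iteration has a unique fixed point $\widehat\alpha$ with probability tending to one, and*

$$\max(\widehat r,\kappa)\to\max(r_0,\kappa)\quad\text{in probability}.$$

*For every $r>\max(r_0,\kappa)$ there is a constant $C$ such that, with probability tending to one,*

$$\sup_{t\in[0,1]}|\alpha_{[s]}(t)-\widehat\alpha(t)|\le Cr^s\sup_{t\in[0,1]}|\alpha_{[0]}(t)-\widehat\alpha(t)|$$

*for all $s$ and all bounded starting functions.*

We say that an iteration *converges* if, with probability tending to one, it converges geometrically from every starting value. We say that it *diverges* if, with probability tending to one, the iterates are unbounded for all starting values outside a proper affine subspace.

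**Corollary 3** *Suppose that (C1)–(C5) hold.*

*(a) For conditionally i.i.d. visits, GS and MK both converge, for every $\Sigma$, $\sigma^2$ and $M$.*

*(b) For a general design, GS converges if $\lambda_+<6/5$ and diverges if $\lambda_+>6/5$. The same holds for MK with $2$ in place of $6/5$.*

*(c) For a general design, both iterations converge if each step moves only the fraction $1/M$ of the way to the solution of (2). The fixed point is unchanged.*

We next describe the limit of GS. Let $G=K-K^2$. Since $G\ge0$ and $\int G=2/5<\nu_0$, the convolution equation

$$\nu_0K^*+G*K^*=K\tag{3}$$

has a unique solution $K^*\in L^2(\mathbb R)$. Let $B=(\mathcal I+\mathcal A)^{-1}\ddot\alpha$, in the version satisfying $B=\ddot\alpha-\mathcal AB$ everywhere. It is continuous whenever $b$ is.

**Theorem 4** *Under (C1)–(C6), let $\widehat\alpha$ be the fixed point of GS. At every $t\in(0,1)$ where $B$ is continuous,*

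$$\sqrt{nh}\left\{\widehat\alpha(t)-\alpha(t)-\tfrac12\nu_2h^2B(t)\right\}\xrightarrow{\mathcal L}N\left(0,\frac{\nu^*}{d(t)}\Omega^{-1}\right),\qquad \nu^*=\int (K^*)^2>0.73.$$

**Remark 1** Given the weights, $\widehat{\mathcal M}$ does not involve the responses. Theorems 1 and 2 and Corollary 3 therefore also apply when $(\Sigma,\sigma^2)$ is the limit of a misspecified working covariance.

**Remark 2** The bias in Theorem 4 agrees with Cai et al. (2020), but the variance does not. Even when $\Sigma=0$, so that $\mathcal A=0$, their Theorem 2 and Corollary 3 give the constant $\nu_0=0.6$. In evaluating the term $W_2$ of their Appendix A.3, they treat $\widehat\alpha-\alpha$ as constant over a bandwidth. Its stochastic part varies on exactly that scale, which produces the convolution in (3). Also, $(\mathcal I+\mathcal A)^{-1}$ acts only on the bias.

**Remark 3** For conditionally i.i.d. visits, Theorem 1(b) gives $\|B_l\|_d\ge\|\ddot\alpha_l\|_d$ for every component $l$. In this norm, the feedback between visits never reduces the leading bias.

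## 4 Examples

The examples below are analytic calculations.

**Example 5** (Scheduled visits) Take a random intercept, $\Sigma\equiv\tau^2$, with $m\ge2$ visits and correlation $\rho=\tau^2/(\tau^2+\sigma^2)$. For $j\ne k$,

$$w_{jk}/w_{jj}=-\gamma,\qquad \gamma=\frac{\rho}{1+(m-2)\rho}.$$

If the times are i.i.d. uniform, then $\Lambda=\{1-(m-1)\gamma,\,1\}$ and GS converges.

Now let the $t_j$ be independent, with $t_j$ uniform on the window $[(j-1)/m,\,j/m]$. The pooled times are still uniform. On the $j$th window, $\mathcal Ag=-\gamma\sum_{k\ne j}\bar g_k$, where $\bar g_k$ is the mean of $g$ over the $k$th window. Hence

$$\Lambda=\{1-(m-1)\gamma,\ 1,\ 1+\gamma\}.$$

GS diverges if $(7-m)\rho>1$ and converges if $(7-m)\rho<1$. With one early and one late visit, any correlation above $1/5$ causes divergence.

**Example 6** (Divergence of both iterations) Take $\Sigma(s,t)=\tau^2\cos2\pi(s-t)$ and three visits $t_j=U+j/3+\delta U_j \pmod 1$. Here $\delta>0$, and $U,U_1,U_2,U_3$ are independent and uniform on $[0,1]$. The pair density is bounded, and $d$ is constant by rotation invariance.

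As $\delta\to0$, $V$ tends to $\sigma^2I+\frac32\tau^2(I-\mathbf 1\mathbf 1^T/3)$. Testing $\mathcal I+\mathcal A$ on a constant gives

$$\lambda_+\ge\frac{E\,\mathbf 1^TW\mathbf 1}{E\operatorname{tr}W}\longrightarrow\frac{3}{1+2\sigma^2/(\sigma^2+\frac32\tau^2)}.$$

If $\tau^2>2\sigma^2$, the limit exceeds $2$. Both iterations then diverge for every sufficiently small fixed $\delta$.

**Example 7** (Speed and bias for i.i.d. visits) In Example 4 of Cai et al. (2020), $\Sigma$ has rank two, $\theta=1$ and $\sigma=0.3$. The leading eigenfunction is bounded by $\sqrt2$. For their setting $m=13$, inequality (A.4) below gives $\lambda_-\le0.01$, so $r_0\ge59/60$ for GS. Asymptotically, the slowest component needs more than 130 steps per decimal digit.

A small $\lambda_-$ can also amplify the bias. Take i.i.d. uniform times, $\Sigma\equiv\sigma^2$ and a constant $\ddot\alpha\ne0$. Then $B=m\ddot\alpha$ and $d=m^2/\{(m+1)\sigma^2\}$. The ordinary local linear estimator has the usual leading bias $h^2\ddot\alpha/10$ and variance $2\sigma^2\nu_0\Omega^{-1}/(mnh)$. With each method at its optimal bandwidth, the ratio of the asymptotic mean squared error of GS to that of the local linear estimator is

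$$\left[\frac{3m}{7}\left\{\frac{\nu^*(m+1)}{2\nu_0m}\right\}^2\right]^{2/5}>\left(\frac{3m}{28}\right)^{2/5}.$$

This exceeds one for $m\ge10$ and is unbounded in $m$.

## 5 Conclusions

Averaging over i.i.d. visit times gives the off-diagonal part of the inverse covariance a definite sign, which no single nondiagonal matrix has. This is why both iterations converge without any restriction on the strength of the correlation. Scheduled visits can destroy the sign, and damping then restores convergence. Pointwise inference for global smoothing should use the kernel $K^*$.

The constant $9/10$ bounds the local part of GS and has not been optimized; it does not affect the threshold $6/5$. We have not proved Theorem 4 for a covariance estimated from the same sample. Designs with $m\to\infty$ as $n\to\infty$, and the nonlinear iteration of Chen et al. (2010), are also not covered.

## Appendix

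### A.1 Regularity conditions and notations

- **(C1)** $K(u)=\frac34(1-u^2)_+$. The bandwidth is nonrandom, with $h\to0$ and $nh^2\to\infty$.
- **(C2)** The subjects are i.i.d., and $1\le m\le M$ for a constant $M$. The covariate $x$, the visits $(m,t_1,\dots,t_m)$, the process $\eta$ and the errors are mutually independent. The covariate is bounded, and $\Omega=Exx^T$ is positive definite.
- **(C3)** $\Sigma$ is a continuous covariance function and $\sigma^2>0$.
- **(C4)** The measures $E\sum_j\delta_{t_j}$ and $E\sum_{j\ne k}\delta_{(t_j,t_k)}$ have bounded densities, and $d$ is continuous and positive on $[0,1]$.
- **(C5)** $\sup_{s,t}|\widehat\Sigma(s,t)-\Sigma(s,t)|+|\widehat\sigma^2-\sigma^2|=o_p(1)$.
- **(C6)** $\ddot\alpha$ is Lipschitz, $nh^5=O(1)$, and $\sup_tE|\eta(t)|^3+E|\varepsilon|^3<\infty$. The pair $(\widehat\Sigma,\widehat\sigma^2)$ is independent of the sample.

Since $|w_{jk}|\le\sigma^{-2}$, we may take $b$ bounded and symmetric. Suppose that, given $m$, the times are i.i.d. with a fixed continuous positive density. Then dominated convergence shows that (C4) holds and $b$ is continuous.

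Operators act on $\mathbb C^p$-valued functions on $[0,1]$, either in $L^2$ or in the space of bounded Borel functions. We use $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for both function and operator norms, and set

$$\|g\|_h=\|g\|_\infty+h\operatorname{Lip}(g).$$

We assume $h<1/4$. Constants $C$ do not depend on $n$ or $h$.

Let $q=K^2$ for GS and $q=K$ for MK. Put $U_t=\{u\in[-1,1]:t+hu\in[0,1]\}$ and

$$N(t)=\int_{U_t}q(u)(1,u)^T(1,u)\,du,\qquad \ell_t(u)=(1,0)N(t)^{-1}(1,u)^T.$$

The set $U_t$ contains $[0,1]$ or $[-1,0]$. Thus $N(t)^{-1}$ is bounded, with Lipschitz constant at most $C/h$. For $t\in[h,1-h]$ we have $\ell_t\equiv c$. Define

$$L_hg(t)=-\int_{U_t}\ell_t(u)(K-q)(u)g(t+hu)\,du,\qquad P_hg(t)=\int_{U_t}\ell_t(u)K(u)g(t+hu)\,du,$$

and set $Q_h=-P_h\mathcal A$ and $\mathcal M_h=L_h+Q_h$. Since $K$ is Lipschitz and $b/d$ is bounded,

$$\|L_hg\|_h\le C\|g\|_\infty,\qquad \|Q_hg\|_h\le C\|g\|_2.\tag{A.1}$$

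The operators $L_h$ and $P_h$ are uniformly bounded on $L^2$. Testing on continuous functions shows that $L_h\to(1-c)\mathcal I$ and $P_h\to c\mathcal I$ strongly. Hence $\mathcal M_h$ tends strongly to $\mathcal M_0=\mathcal I-c(\mathcal I+\mathcal A)$.

The first lemma excludes instability at the scale of the bandwidth, including at the boundary.

**Lemma 1** *We have $\|L_h\|_2\le\kappa$, and $\|L_h^k\|_\infty\le C\sqrt k\,\kappa^k$ for all $k\ge1$.*

*Proof.* For MK, $L_h=0$, so consider GS. Let $t=\delta h$ with $0\le\delta\le1$, so that $U_t=[-\delta,1]$. The case $\delta=1$ covers the interior, and the right boundary is symmetric. Write $\ell=\ell_t$ and $a_\delta=\ell(0)$. By the definition of $\ell$,

$$\int_{-\delta}^1\ell uK^2=0,\qquad \int_{-\delta}^1\ell^2K^2=a_\delta.$$

The Epanechnikov kernel satisfies $(uK^2)'=5K^2-3K$. Since $\ell'$ is constant, integration by parts gives

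$$\int_{-\delta}^1\ell^2(5K^2-3K)=\delta K(\delta)^2\ell(-\delta)^2\ge0.$$

Therefore $\int_{-\delta}^1\ell^2G\le\frac23a_\delta$. By the Cauchy–Schwarz inequality,

$$|L_hg(t)|^2\le\tfrac23\ell_t(0)\int_{U_t}G(u)|g(t+hu)|^2du.\tag{A.2}$$

The matrix $N(\delta h)$ increases with $\delta$ in the positive semidefinite order, so $a_\delta$ decreases to $a_1=5/3$. Integrate (A.2) over $t$, using $\int G=2/5$ and $G\le1/4$. No point is within $h$ of both boundary strips, so

$$\|L_h\|_2^2\le\frac49+\frac16\int_0^1\left(a_\delta-\frac53\right)d\delta.$$

Now $1/a_\delta=N_0-N_1^2/N_2$, where

$$N_0=\tfrac3{10}+\tfrac9{16}\left(\delta-\tfrac23\delta^3+\tfrac15\delta^5\right),\quad
N_1=\tfrac3{32}(1-\delta^2)^3,\quad
N_2=\tfrac3{70}+\tfrac9{16}\left(\tfrac13\delta^3-\tfrac25\delta^5+\tfrac17\delta^7\right).$$

Substitution gives $a_0<10.6$, $a_{1/8}<5.5$, $a_{1/4}<3.3$ and $a_{1/2}<2$. By monotonicity, $\int_0^1a_\delta\,d\delta<3.84$. Hence $\|L_h\|_2^2<0.81$.

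For the second claim, $L_h^kg(t)$ is unchanged if $g$ is set to zero outside $[t-kh,t+kh]$. Also $\|L_hy\|_\infty\le Ch^{-1/2}\|y\|_2$. Thus $|L_h^kg(t)|\le Ch^{-1/2}\kappa^{k-1}(2kh)^{1/2}\|g\|_\infty$. □

Let $\mathcal D$ be the $\sigma$-field generated by the covariates, the visits and $(\widehat\Sigma,\widehat\sigma^2)$.

**Lemma 2** *Under (C1)–(C5), there are numbers $\epsilon_n\to0$ and events $\mathcal E_n\in\mathcal D$, with $P(\mathcal E_n)\to1$, on which the following hold.*

*(i) Every interval of length $4h$ contains at most $Cnh$ observation times, and $\max_{i,j,k}|\widehat w_{ijk}-w_{ijk}|\le\epsilon_n$.*

*(ii) $\sup_t|\widehat N(t)-d(t)N(t)\otimes\Omega|\le\epsilon_n$.*

*(iii) For all $g$, $\|\widehat{\mathcal M}g\|_h\le C\|g\|_\infty$ and $\|(\widehat{\mathcal M}-\mathcal M_h)g\|_\infty\le\epsilon_n\|g\|_h$.*

*Proof.* The count bound follows from Bernstein's inequality on $O(1/h)$ intervals. The bound on the weights follows from (C5), since $m_i\le M$ and $V_i\succeq\sigma^2I$.

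Let $T(t,g)$ be $\widehat T(t,g)$ with the true weights. By (i), $\widehat T-T=o_p(1)$ uniformly over $t$ and $\|g\|_\infty\le1$. Moreover, $\widehat T(\cdot,g)$, $T(\cdot,g)$ and $ET(\cdot,g)$ all have $\|\cdot\|_h$-norm at most $C\|g\|_\infty$.

Fix $\epsilon\in(0,1)$, $t$, and $g$ with $\|g\|_\infty\le2$. Then $T(t,g)$ is an average of $n$ i.i.d. terms, each bounded by $C/h$ and with variance at most $C/h$. Bernstein's inequality gives

$$P\{|T(t,g)-ET(t,g)|>\epsilon\}\le C\exp(-nh/C_\epsilon).$$

Take a grid of mesh $\epsilon h$ in $[0,1]$. Rounding function values on this grid gives a supremum-norm $C\epsilon$-net of $\{\|g\|_h\le1\}$ with at most $\exp(C_\epsilon/h)$ elements. Since $nh^2\to\infty$, a union bound over the grid and the net yields

$$\sup_t\sup_{\|g\|_h\le1}|\widehat T(t,g)-ET(t,g)|=o_p(1).$$

Pairs of distinct visits that both lie within $h$ of $t$ contribute $O(h)$ to the expectation. Hence, uniformly over $t$ and $\|g\|_\infty\le1$,

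$$ET(t,g)=\int_{U_t}d(t+hu)\,(1,u)^T\otimes\Omega\left\{(K-q)(u)g(t+hu)+K(u)\mathcal Ag(t+hu)\right\}du+O(h).$$

By uniform continuity we may replace $d(t+hu)$ by $d(t)$. The same argument, without the net of functions, proves (ii). Consequently $\widehat N^{-1}$ is bounded and, by (i), has Lipschitz constant at most $C/h$. Both parts of (iii) now follow from $\widehat{\mathcal M}g=-E_1\widehat N^{-1}\widehat T(\cdot,g)$. □

The last step of the next proof adapts the device of collectively compact approximation (Anselone 1971).

**Lemma 3** *Assume (C1)–(C5). Let $\mathcal Z$ be a compact subset of $\{z\in\mathbb C:|z|>\kappa\}$ disjoint from $1-c\Lambda$. For large $n$ and all $z\in\mathcal Z$,*

$$\|(z-\mathcal M_h)^{-1}\|_2+\|(z-\mathcal M_h)^{-1}\|_\infty\le C,$$

*and $\|(z-\widehat{\mathcal M})^{-1}\|_\infty\le C$ on $\mathcal E_n$.*

*Proof.* By Lemma 1 and the Neumann series, $(z-L_h)^{-1}$ is uniformly bounded in both norms. It tends strongly in $L^2$ to $(z-1+c)^{-1}\mathcal I$, uniformly on $\mathcal Z$. Since $\mathcal A$ is compact,

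$$(z-L_h)^{-1}Q_h\to-\frac{c}{z-1+c}\mathcal A\tag{A.3}$$

in $L^2$ operator norm, uniformly on $\mathcal Z$. Thus $\mathcal I-(z-L_h)^{-1}Q_h$ tends in norm to $(z-1+c)^{-1}(z-\mathcal M_0)$, whose inverse is uniformly bounded. This proves the $L^2$ bound.

If $y$ is bounded and $(z-\mathcal M_h)v=y$ in $L^2$, then $v$ has the bounded version $(z-L_h)^{-1}(y+Q_hv)$. By (A.1), this version satisfies $\|v\|_\infty\le C\|y\|_\infty$, which proves the second bound.

Finally, suppose $(z-\widehat{\mathcal M})g=y$ and put $v=\widehat{\mathcal M}g$. Then

$$(z-\mathcal M_h)v=\widehat{\mathcal M}y+(\widehat{\mathcal M}-\mathcal M_h)v.$$

Lemma 2(iii) gives $\|v\|_\infty\le C\|y\|_\infty+C\epsilon_n\|g\|_\infty$. Since $zg=y+v$, we obtain $\|g\|_\infty\le C\|y\|_\infty$ for large $n$. As $\widehat{\mathcal M}$ has finite rank, injectivity of $z-\widehat{\mathcal M}$ implies invertibility. □

### A.2 Proof of Theorem 1

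For a real function $g$, write $\mathbf g=(g(t_1),\dots,g(t_m))^T$. Then

$$\langle g,(\mathcal I+\mathcal A)g\rangle_d=E\,\mathbf g^TW\mathbf g,\qquad \|g\|_d^2=E\,\mathbf g^T\operatorname{diag}(W)\mathbf g.$$

*Proof of (a).* We have $W\succeq(\sigma^2+M\bar\Sigma)^{-1}I$ and $w_{jj}\le\sigma^{-2}$. Also $W\preceq M\operatorname{diag}(W)$, since $|w_{jk}|\le(w_{jj}w_{kk})^{1/2}$. These inequalities give the outer bounds. Compactness of $\mathcal A$ gives $1\in\Lambda$.

*Proof of (b).* It suffices to consider bounded $g$. By exchangeability,

$$\langle g,\mathcal Ag\rangle_d=E\{m(m-1)w_{12}g(t_1)g(t_2)\},$$

where subjects with $m=1$ contribute zero. Condition on $Z$ and on $\omega=(t_3,\dots,t_m)$. Let $V_\omega$ be the corresponding block of $V$, and define

$$\Gamma(s,t)=\Sigma(s,t)-\Sigma(s,\omega)V_\omega^{-1}\Sigma(\omega,t),\qquad v(t)=\Gamma(t,t)+\sigma^2,$$

with $\Gamma=\Sigma$ when $m=2$. The kernel $\Gamma$ is positive semidefinite. Indeed, it is the covariance of the residual of $\eta$ after linear prediction from its noisy values at $\omega$.

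By block inversion, the leading $2\times2$ block of $W$ is the inverse of

$$\begin{pmatrix}v(t_1)&\Gamma(t_1,t_2)\\ \Gamma(t_1,t_2)&v(t_2)\end{pmatrix}.$$

Hence

$$-w_{12}=\frac{\Gamma(t_1,t_2)}{v(t_1)v(t_2)-\Gamma(t_1,t_2)^2}=\sum_{l=0}^\infty\frac{\Gamma(t_1,t_2)^{2l+1}}{v(t_1)^{l+1}v(t_2)^{l+1}}.$$

The series converges uniformly, because its ratio is at most $\{\bar\Sigma/(\bar\Sigma+\sigma^2)\}^2$. By the Schur product theorem, pointwise products of positive semidefinite kernels are positive semidefinite. Every term is therefore such a kernel in $(t_1,t_2)$. Since $t_1$ and $t_2$ are i.i.d. given $(Z,\omega)$,

$$E\{-w_{12}g(t_1)g(t_2)\mid Z,\omega\}\ge0.$$

Multiplying by $m(m-1)$ and taking expectations proves (b).

*Proof of (c).* Let $\int g^2f=1$. Then

$$E\,\mathbf g^TV\mathbf g\le m\{\sigma^2+\bar\Sigma+(m-1)\theta\},\qquad \|g\|_d^2\le m/\sigma^2.$$

The Cauchy–Schwarz inequality gives $m^2\le(E\,\mathbf g^TW\mathbf g)(E\,\mathbf g^TV\mathbf g)$, and the lower bound follows.

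Let $\psi$ be a normalized leading eigenfunction of $\Sigma$, and let $\theta=\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues. Mercer's theorem gives $V\succeq\theta\boldsymbol\psi\boldsymbol\psi^T$, so $\boldsymbol\psi^TW\boldsymbol\psi\le1/\theta$. Put $H=I-\sigma^2W\succeq0$. Then $\sigma^2\|\psi\|_d^2\ge m-\|\psi\|_\infty^2E\operatorname{tr}H$. Whenever the right side is positive,

$$\lambda_-\le\frac{\sigma^2}{\theta\,(m-\|\psi\|_\infty^2E\operatorname{tr}H)}.\tag{A.4}$$

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $V-\sigma^2I$. For every $J$,

$$\operatorname{tr}H=\sum_l\frac{\mu_l}{\mu_l+\sigma^2}\le J+\sigma^{-2}\sum_{l>J}\mu_l.$$

The matrix $V-\sigma^2I$ dominates the matrix of the first $J$ Mercer terms, which has rank at most $J$. Hence $\sum_{l>J}\mu_l$ is at most the trace of their difference, whose expectation is $m\sum_{l>J}\theta_l$. Thus $E\operatorname{tr}H=o(m)$, and (A.4) completes the proof. □

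### A.3 Proofs of Theorem 2 and Corollary 3

Since $\lambda_->0$, Lemma 3 applies to $\mathcal Z=\{1\}$. This gives a unique fixed point on $\mathcal E_n$, and $\alpha_{[s]}-\widehat\alpha=\widehat{\mathcal M}^s(\alpha_{[0]}-\widehat\alpha)$.

Fix $r>\max(r_0,\kappa)$, and let $C_0$ bound $\|\widehat{\mathcal M}\|_\infty$ on $\mathcal E_n$. Lemma 3 with $\mathcal Z=\{r\le|z|\le r+C_0\}$ shows that $\widehat r<r$. Cauchy's formula then gives

$$\|\widehat{\mathcal M}^s\|_\infty=\left\|\frac1{2\pi \mathrm i}\oint_{|z|=r}z^s(z-\widehat{\mathcal M})^{-1}dz\right\|_\infty\le Cr^s.$$

It remains to bound $\widehat r$ from below when $r_0>\kappa$. Choose $\mu\in1-c\Lambda$ with $|\mu|=r_0$. Since $|1-c|\le\kappa$ and $\mathcal A$ is compact, $\mu$ is an isolated eigenvalue of $\mathcal M_0$. Let $\phi$ be an eigenfunction with $\|\phi\|_2=1$, and set

$$\phi_h=(\mu-L_h)^{-1}Q_h\phi.$$

The derivation of (A.3) uses only $|z|>\kappa$, so $\phi_h\to\phi$ in $L^2$. In particular, $\liminf\|\phi_h\|_\infty\ge1$. Lemma 1, (A.1) and the identity $\mu\phi_h=L_h\phi_h+Q_h\phi$ give $\|\phi_h\|_h\le C$. Moreover,

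$$(\mu-\widehat{\mathcal M})\phi_h=Q_h(\phi-\phi_h)-(\widehat{\mathcal M}-\mathcal M_h)\phi_h,\tag{A.5}$$

which tends to zero in supremum norm on $\mathcal E_n$.

Take any sufficiently small circle around $\mu$. By Lemma 3, the resolvent of $\widehat{\mathcal M}$ is bounded by a constant on this circle. If the circle enclosed no eigenvalue of $\widehat{\mathcal M}$, the maximum principle would give the same bound at $\mu$. For large $n$ this contradicts (A.5). Hence $\widehat r\ge r_0-o_p(1)$, and Theorem 2 follows.

Since $\lambda_->0$, we have $r_0<1$ when $\lambda_+<2/c$ and $r_0>1$ when $\lambda_+>2/c$. In the second case, with probability tending to one, the iteration matrix has an eigenvalue outside the closed unit disc. The iterates are then unbounded unless the initial error is annihilated by a corresponding left eigenvector. This proves Corollary 3(b), and Theorem 1(b) gives part (a).

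For part (c), Lemma 3 places the spectrum of $\widehat{\mathcal M}$ in any fixed neighborhood of $\{|z|\le\kappa\}\cup(1-c\Lambda)$, with probability tending to one. Damping transforms the spectrum by $z\mapsto1+(z-1)/M$. Since $\kappa<1$ and $0<c\lambda/M\le5/3$ on $\Lambda$, this map sends that compact set into the open unit disc. □

### A.4 Proof of Theorem 4

We work on $\mathcal E_n$. Let $e_i$ be the vector with entries $\eta_i(t_{ij})+\varepsilon_{ij}$, and put $\xi_{ij}=(\widehat W_ie_i)_j$. For any array $\zeta=(\zeta_{ij})$, define

$$S\zeta(t)=E_1\widehat N(t)^{-1}\frac1{nh}\sum_{i,j}K_{ij}z_{ij}\zeta_{ij}.$$

Applying one step of (2) to the true $\alpha$ shows that

$$\widehat\alpha-\alpha=(\mathcal I-\widehat{\mathcal M})^{-1}(\beta+S\xi),\tag{A.6}$$

where

$$\beta(t)=E_1\widehat N(t)^{-1}\frac1{nh}\sum_{i,j,k}K_{ij}K_{ik}\widehat w_{ijk}z_{ij}x_i^T\{\alpha(t_{ik})-\alpha(t)-\dot\alpha(t)(t_{ik}-t)\}.$$

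*The bias.* Taylor's formula and the argument for Lemma 2(ii) give, uniformly on $[0,1]$,

$$\beta=\tfrac12h^2\{\beta_h+o_p(1)\},\qquad \beta_h(s)=\ddot\alpha(s)\int_{U_s}\ell_s(u)u^2K^2(u)\,du.$$

Here $\|\beta_h\|_h\le C$, and $\beta_h=c\nu_2\ddot\alpha$ on $[h,1-h]$. Put $g_h=(\mathcal I-\mathcal M_h)^{-1}\beta_h$. Lemma 3 and (A.1) give $\|g_h\|_h\le C$. Therefore

$$(\mathcal I-\widehat{\mathcal M})^{-1}\beta_h-g_h=(\mathcal I-\widehat{\mathcal M})^{-1}(\widehat{\mathcal M}-\mathcal M_h)g_h$$

tends to zero uniformly.

By strong convergence, $(\mathcal I-\mathcal M_h)(g_h-\nu_2B)\to0$ in $L^2$. Lemma 3 gives $g_h\to\nu_2B$ in $L^2$, and so $\mathcal Ag_h\to\nu_2\mathcal AB$ uniformly. The functions $y_h=\beta_h+Q_hg_h$ are uniformly bounded. Since $\mathcal AB$ is continuous at $t$, they tend to $c\nu_2B(t)$ uniformly on $[t-kh,t+kh]$ for each fixed $k$. Lemma 1 justifies the termwise limit

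$$g_h(t)=\sum_{k\ge0}L_h^ky_h(t)\longrightarrow\sum_{k\ge0}(1-c)^kc\nu_2B(t)=\nu_2B(t).$$

Thus $\beta$ contributes $\frac12\nu_2h^2B(t)+o_p(h^2)$ to (A.6). The remainder is negligible because $nh^5=O(1)$.

*The stochastic term.* Let $|\zeta|$ be the Euclidean norm of an array. Lemma 2 and the Cauchy–Schwarz inequality give

$$|S\zeta(s)|^2\le\frac C{nh}\sum_{|t_{ij}-s|\le h}\zeta_{ij}^2.$$

Integrating this bound, and treating increments in the same way, yields

$$\|S\zeta\|_2\le Cn^{-1/2}|\zeta|,\qquad \|S\zeta\|_h\le C(nh)^{-1/2}|\zeta|.\tag{A.7}$$

By Lemma 1 and (A.1), $y=(\mathcal I-L_h)^{-1}S\zeta$ satisfies the same two bounds. Now

$$(\mathcal I-\widehat{\mathcal M})^{-1}S\zeta-y=(\mathcal I-\widehat{\mathcal M})^{-1}\{(\widehat{\mathcal M}-\mathcal M_h)y+Q_hy\}.$$

The supremum norm of this difference is at most $C(\epsilon_n+\sqrt h)(nh)^{-1/2}|\zeta|$.

By (C6), given $\mathcal D$ the array $\xi$ is centered with covariance at most $CI$. A $\mathcal D$-measurable linear map into $\mathbb R^p$ of norm $a$ therefore sends $\xi$ to a vector with conditional second moment at most $Ca^2$. It follows that

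$$(\mathcal I-\widehat{\mathcal M})^{-1}S\xi(t)=\sum_{k\ge0}L_h^kS\xi(t)+o_p\{(nh)^{-1/2}\}.$$

By the same principle, Lemma 1 and (A.7), the sum over $k>J$ has conditional root mean square at most

$$C(nh)^{-1/2}\sum_{k>J}\sqrt k\,\kappa^k.\tag{A.8}$$

Fix $J$. For small $h$, the terms with $k\le J$ involve only interior points within $Jh$ of $t$. There $L_h$ is convolution with $-(\nu_0h)^{-1}G(\cdot/h)$, and $\widehat N$ tends uniformly to $d(t)\operatorname{diag}(\nu_0,\nu_2)\otimes\Omega$. Also, the array formed from $(\widehat W_i-W_i)e_i$ has conditional covariance at most $C\epsilon_n^2I$. Hence

$$\sqrt{nh}\sum_{k=0}^JL_h^kS\xi(t)=\frac{\Omega^{-1}}{d(t)\sqrt{nh}}\sum_{i,j}K_J^*(u_{ij})\,x_i\,(W_ie_i)_j+o_p(1),$$

where $K_J^*=\sum_{k=0}^J(-1)^k\nu_0^{-k-1}G^{*k}*K$ is bounded and compactly supported.

The leading term is a sum of i.i.d. centered vectors. Given the visits, $W_ie_i$ has covariance $W_i$. The off-diagonal entries contribute $O(h)$, so the covariance of the sum tends to $\Omega^{-1}d(t)^{-1}\int(K_J^*)^2$. The third absolute moments sum to $O\{(nh)^{-1/2}\}$, and Lyapunov's theorem applies. Finally, $K_J^*\to K^*$ in $L^2$. By (A.8), we may let $n\to\infty$ and then $J\to\infty$, which gives the stated normal limit.

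*The variance constant.* Let tildes denote Fourier transforms. By (3) and Plancherel's identity,

$$\nu^*=\frac1{2\pi}\int\frac{\widetilde K^2}{(\nu_0+\widetilde G)^2},\qquad |\widetilde G|\le\frac25.$$

Jensen's inequality for the probability density $\widetilde K^2/(2\pi\nu_0)$ gives

$$\nu^*\ge\nu_0\left\{\nu_0+\nu_0^{-1}\int G\,(K*K)\right\}^{-2}.$$

On $[0,1]$,

$$G(u)=\tfrac3{16}(1+2u^2-3u^4),\qquad (K*K)(u)=\tfrac3{160}(32-40u^2+20u^3-u^5).$$

Both functions are even, and integration gives $\int G\,(K*K)=32751/179200<0.183$. Therefore $\nu^*>0.6/0.905^2>0.73$. □
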